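\documentclass{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\dn}[1]{\|#1\|_{\star}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Muon}{\textsf{Muon}}
\newcommand{\PE}{\texttt{PolarExpress}}
\newcommand{\NS}{\texttt{Newton-Schulz}}

\title{\bf The Exact Price of Inexactness:\\ Sharp Worst-Case Bounds for the Muon Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Muon{} optimizer orthogonalizes its updates only approximately. Shulgin et al.\ modeled this as an additive error $\delta$ in a Linear Minimization Oracle (LMO), bounded the resulting slowdown by $(1+\delta)/(1-\delta)$, and recommended dividing the step size by $1+\delta$. This rule changes the step by less than a factor of two, so lower bounds that ignore constants cannot test it. We determine the worst case together with its constant. After $K$ deterministic steps with the best constant step size, it equals $(1-o(1))\frac{\sqrt{1+\delta^2}}{1-\delta}\sqrt{2L\Delta/K}$, where $L$ is the smoothness constant and $\Delta$ the initial gap. The upper bound holds in every norm, and an explicit function of a $3\times3$ matrix attains it in the spectral norm. The optimal step size is proportional to $1/\sqrt{1+\delta^2}$. Consequently, for every $\delta\in(0,1)$, dividing by $1+\delta$ is worse than ignoring the error. The bound extends sharply to noisy gradients without momentum, and \PE{} itself attains it in the limit of many iterations. In Schatten-$p$ norms with $2\le p<\infty$ the coupling is reversed: enlarging the step by $(1-\delta)^{-1/p}$ improves the best-iterate rate by the same unbounded factor, with or without momentum.
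\end{abstract}

\section{Introduction}

\Muon{} \citep{jordan} trains a weight matrix by moving it along the polar factor of a gradient estimate. This direction solves a Linear Minimization Oracle (LMO) over the spectral norm ball \citep{bernstein,pethick,kovalev}. Implementations replace it by the output of a short polynomial iteration, such as \NS{} or \PE{} \citep{amsel}. \citet{shulgin} proved convergence whenever this output lies within distance $\delta<1$ of the exact direction. By minimizing their bounds they obtained a tuning rule. The step size should be divided by $1+\delta$ when gradients are exact. When they are noisy it should be divided by $(1+\delta)^{1/4}$, and the weight of the newest gradient in the momentum should grow by $(1+\delta)^{1/2}$. These factors reappear in later analyses \citep{qian,malinovsky}.

However, the minimizer of an upper bound need not be the best setting for the algorithm. The known lower bounds for nonconvex optimization \citep{carmon,arjevani} do not settle the matter. They do not involve $\delta$, and they hold up to absolute constants, whereas every factor in the tuning rule lies between one and two. To confirm or refute the rule, one needs upper and lower bounds whose constants agree for each step size and each $\delta$.

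This paper gives such a pair of bounds. The upper bound comes from charging the oracle error to the gradient at the \emph{end} of the step, which replaces $(1+\delta)^2$ by $1+\delta^2$. The lower bound comes from a globally smooth function on which the new inequality is tight at all steps of one run.

\subsection{Contributions}

$\bullet$ \textbf{The exact worst case of the inexact update.}
We improve the deterministic guarantee of \citet{shulgin} in every norm (Theorem~\ref{thm:upper}) and match the improvement in the spectral norm (Theorem~\ref{thm:lower}). With $\kappa=\frac{1+\delta}{1-\delta}$, reaching gradient norm $\varepsilon$ takes $(1+o(1))(\kappa^2+1)L\Delta/\varepsilon^2$ iterations. The previous bound was $2\kappa^2L\Delta/\varepsilon^2$.

$\bullet$ \textbf{The true hyperparameter coupling.}
The optimal step size has no first-order dependence on $\delta$, and the step size tuned for the exact oracle beats the earlier rule (Corollary~\ref{cor:det}). For noisy gradients without momentum, our bounds agree asymptotically as the matrix size grows (Theorem~\ref{thm:noise} and Corollary~\ref{cor:noise}).

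$\bullet$ \textbf{Other step size rules and other norms.}
No deterministic step size rule improves our constant in all norms (Theorem~\ref{thm:rules}). In Schatten-$p$ norms, on the other hand, the factor $(1-\delta)^{-1}$ improves to $(1-\delta)^{-1+1/p}$, and this requires \emph{larger} steps (Theorem~\ref{thm:schatten}).

$\bullet$ \textbf{Realization by polynomial iterations.}
Our lower bound does not need a contrived oracle. It holds for any bounded map of singular values that reaches both ends of its error band at small arguments, as \PE{} does (Theorem~\ref{thm:poly}).

\subsection{Related work}

The closest work is \citet{shulgin}, whose assumptions and algorithm we keep. \citet{kim} bound the oracle error in terms of the number of \NS{} steps. \citet{choudhury} and \citet{qian} weaken the error model to conditions on the length and the alignment of the direction. The bounds of \citet{qian} retain the factor $(1+\delta)^2$, and Section~\ref{sec:background} explains why conditions of this kind lead to it.

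Exact constants are well studied in Euclidean spaces through performance estimation \citep{drori,taylor}. \citet{abbas} and \citet{rotaru} found the worst case of gradient descent on nonconvex functions. Gradient descent with relative errors on convex functions was treated by \citet{deklerk}, \citet{vernimmen} and \citet{zhao}. These analyses rest on interpolation inequalities that need a Euclidean norm. We borrow two ideas from them: using the gradients at both ends of a step, and building hard functions whose curvature alternates between $L$ and $-L$.

Lower bounds for \Muon{}-type methods that are tight up to constants appear in \citet{tao} and \citet{zhanglin}. The latter keep the gradient fixed along the iterates, in the tradition of \citet{cartis}, and Theorem~\ref{thm:rules}(b) is an adaptation of that argument. \citet{gonon} study the oscillation of \Muon{} on quadratics, which is what our example reduces to at $\delta=0$. To our knowledge, neither the bound with $1+\delta^2$ nor a construction attaining it has appeared before.

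\section{From Upper Bounds to Tuning Rules}
\label{sec:background}

\paragraph{The inexact update}
Let $\mathcal X$ be a finite-dimensional inner product space with a further norm $\|\cdot\|$, whose dual is $\dn{\cdot}$. For \Muon{} these are the spectral and nuclear norms. Given gradient estimates $g^k$, a step size $\gamma>0$ and $\alpha\in(0,1]$, the method is
\begin{equation}\label{eq:alg}
m^{k+1}=(1-\alpha)m^k+\alpha g^k,\qquad x^{k+1}=x^k+\gamma\hat d^k .
\end{equation}
The choice $\alpha=1$ switches momentum off. The following two assumptions are in force throughout.

\begin{assumption}[\textbf{Inexact LMO}]\label{as:lmo}
There is $\delta\in[0,1)$ such that, for each $k$, we have $\|\hat d^k-d^k\|\le\delta$ for some $d^k\in\operatorname{argmin}\{\inp{m^{k+1}}{d}:\|d\|\le1\}$.
\end{assumption}

\begin{assumption}\label{as:smooth}
There are $L,\Delta>0$ such that $\dn{\nabla f(x)-\nabla f(y)}\le L\|x-y\|$ for all $x,y\in\mathcal X$, and $f(x^0)-\inf f\le\Delta$.
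\end{assumption}

An \emph{instance} is a function together with an oracle that satisfy the assumptions. All our instances start at $x^0=0$. The \emph{worst case} $\cW(\gamma,K)$ is the supremum over instances of $\min_{k<K}\dn{\nabla f(x^k)}$, taken in expectation when gradients are random.

\paragraph{What the earlier analysis discards}
Let $\alpha=1$ and $g^k=\nabla f(x^k)$. \citet{shulgin} use Assumption~\ref{as:lmo} only through its consequences
\begin{equation}\label{eq:relaxed}
\|\hat d^k\|\le1+\delta,\qquad \inp{g^k}{\hat d^k}\le-(1-\delta)\dn{g^k},
\end{equation}
which give
\begin{equation}\label{eq:old}
f(x^{k+1})\le f(x^k)-\gamma(1-\delta)\dn{g^k}+\tfrac12L\gamma^2(1+\delta)^2 .
\end{equation}
Under \eqref{eq:relaxed} alone, \eqref{eq:old} can be an equality at every step with $\dn{g^k}$ constant. For example, put $a=\gamma(1+\delta)$ and $f(x)=\frac L2(x_{11}-\frac a2)^2-\frac{La}2x_{22}$ on $2\times2$ matrices, and take $\hat d^k=\diag((-1)^k(1+\delta),\,1-3\delta)$. But this direction is at distance $3\delta$ from the exact one. A sharper bound must therefore use the additive error itself.

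\section{Main Theoretical Results}

Our upper and lower bounds are both expressed through
\begin{equation}\label{eq:E}
\cE_\tau(\gamma,K):=\frac1{1-\delta}\left[\frac{\Delta}{K\gamma}+\frac{L\gamma(1+\delta^2)}2+\tau\right],
\end{equation}
where $\tau\ge0$ measures the gradient noise. We omit the arguments when they are clear. Proofs not given here are in the appendices.

\subsection{Deterministic case}

In this subsection $g^k=\nabla f(x^k)$, and $\alpha=1$ unless stated otherwise. We split each step into an exact part and an error part.

\begin{lemma}\label{lem:descent}
If $x^+=x+\gamma\hat d$ with $\|d\|\le1$ and $\|\hat d-d\|\le\delta$, then
\[
f(x^+)\le f(x)+\gamma\inp{\nabla f(x)}{d}+\gamma\delta\dn{\nabla f(x^+)}+\tfrac12L\gamma^2(1+\delta^2).
\]
\end{lemma}
\begin{proof}
Let $y=x+\gamma d$, so that $\|y-x^+\|\le\gamma\delta$. Expanding $f(y)$ around $x^+$ and around $x$ gives
\[
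f(x^+)-\gamma\delta\dn{\nabla f(x^+)}-\tfrac12L\gamma^2\delta^2\ \le\ f(y)\ \le\ f(x)+\gamma\inp{\nabla f(x)}{d}+\tfrac12L\gamma^2 .\qedhere
\]
\end{proof}

The term with $\nabla f(x^+)$ is paid for by the descent of the next step. This yields our upper bound.

\begin{theorem}[Upper Bound]\label{thm:upper}
In every norm,
\[
\frac1K\sum_{k=0}^{K-1}\dn{\nabla f(x^k)}\le\cE_0(\gamma,K).
\]
For variable step sizes $\gamma_k>0$ with $\gamma_{k}\ge\delta\gamma_{k-1}$,
\[
\min_{k<K}\dn{\nabla f(x^k)}\le\frac{\Delta+\frac L2(1+\delta^2)\sum_{k<K}\gamma_k^2}{(1-\delta)\sum_{k<K}\gamma_k}.
\]
\end{theorem}

These are the bounds of \citet[Corollary~1 and Theorem~1]{shulgin} with $1+\delta^2$ in place of $(1+\delta)^2$. Our main result shows that the first one has no slack left.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Consider $\R^{r\times r}$, $r\ge3$, with the spectral norm. Let $\delta,\gamma,K$ be such that $\eta:=\cE_0/\sqrt{L\Delta}<1/2$. There is an instance on which, for all $k\le K$, the gradient $\nabla f(x^k)$ is invertible and
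\[
\dn{\nabla f(x^k)}=(1-2\eta)\,\cE_0(\gamma,K).
\]
On this instance, every $\alpha\in(0,1]$ with $m^0=0$ produces the same iterates.
\end{theorem}

Assumption~\ref{as:smooth} alone implies $\dn{\nabla f(x^0)}\le\sqrt{2L\Delta}$. So $\eta$ is small whenever Theorem~\ref{thm:upper} promises much more than the starting point already gives. Since the gradient norm is constant, the theorem applies to the best, the average and the last iterate. Invertibility makes the exact LMO solution unique, so the example does not exploit ties.

\textbf{Commentary on the Proof.}
Equality in Lemma~\ref{lem:descent} requires curvature $+L$ along the exact part of each step and $-L$ along the error part. It also requires the error to point uphill for the next gradient. We arrange this with three diagonal entries. The first has an almost vanishing gradient at the iterates, moves at speed $1+\delta$, and gains height between them. The second oscillates across a quadratic valley at the same speed. The third descends a linear slope at speed $1-\delta$. The difficulty is to keep the smoothness constant unchanged away from the trajectory. We achieve this by coupling the first two entries through periodic functions of their sum and their difference (Lemma~\ref{lem:planar}).

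\begin{corollary}[Optimal Parameters]\label{cor:det}
Consider $\R^{r\times r}$, $r\ge3$, with the spectral norm. Fix $\delta$ and let $K\to\infty$. Put
\[
\gamma^*:=\frac1{\sqrt{1+\delta^2}}\sqrt{\frac{2\Delta}{KL}},\qquad
\cE^*:=\frac{\sqrt{1+\delta^2}}{1-\delta}\sqrt{\frac{2L\Delta}K}.
\]
Then $\inf_\gamma\cW(\gamma,K)=(1-O(K^{-1/2}))\,\cE^*$, also if the infimum includes all $\alpha$ with $m^0=0$. For $\alpha=1$ and fixed $t>0$,
\[
\cW(t\gamma^*,K)=(1-O(K^{-1/2}))\,\frac{t+t^{-1}}2\,\cE^*,
\]
and a choice $\gamma=\gamma(K)$ satisfies $\cW/\cE^*\to1$ if and only if $\gamma/\gamma^*\to1$.
\end{corollary}

Corollary~\ref{cor:det} lets us compare tuning rules by their actual worst cases. Keeping the step size of the exact oracle means $t=\sqrt{1+\delta^2}$, which costs less than $6.1\%$. Dividing it by $1+\delta$ means $t^{-1}=(1+\delta)/\sqrt{1+\delta^2}$. This exceeds $\sqrt{1+\delta^2}$ because $\delta>\delta^2$. Hence \emph{for every $\delta\in(0,1)$ and all large $K$, the earlier rule has a strictly larger worst case than no adjustment at all}. The optimal step does shrink with $\delta$, as predicted, but only to second order.

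\subsection{Stochastic case}

We now allow noise. Let $\rho$ satisfy $\dn{v}\le\rho\|v\|_2$ for all $v$, where $\|\cdot\|_2$ is the norm of the inner product. For the spectral norm on $\R^{r\times r}$ we have $\rho=\sqrt r$.

\begin{assumption}\label{as:noise}
We have $g^k=\nabla f(x^k)+\xi^k$ where, conditionally on the past, $\E\xi^k=0$ and $\E\|\xi^k\|_2^2\le\sigma^2$.
\end{assumption}

\begin{theorem}\label{thm:noise}
Let Assumption~\ref{as:noise} hold and $\alpha=1$. In every norm,
\[
\frac1K\sum_{k=0}^{K-1}\E\dn{\nabla f(x^k)}\le\cE_{\rho\sigma}(\gamma,K).
\]
Conversely, consider $\R^{r\times r}$, $r\ge5$, with the spectral norm. Let $0\le\tau\le\sigma\sqrt{r-4}$ and $\eta:=\cE_\tau/\sqrt{L\Delta}<1/2$. There is an instance with i.i.d.\ noise on which $\dn{\nabla f(x^k)}=(1-2\eta)\cE_\tau$ for all $k\le K$, almost surely.
\end{theorem}

Thus a single instance attains all three terms of \eqref{eq:E}, up to the difference between $r$ and $r-4$. To remove the noise term one uses batches. We model a batch of size $B$ as an estimate that costs $B$ samples and satisfies Assumption~\ref{as:noise} with variance $\sigma^2/B$. The lower bound below refers to this model, and is not claimed for averages of independent samples.

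\begin{corollary}\label{cor:noise}
Let $\alpha=1$, $\sigma>0$ and $K=\lfloor N/B\rfloor$, and let the sample budget $N$ tend to infinity. With $B^*=\big\lceil\rho\sigma\sqrt{N/(2(1+\delta^2)L\Delta)}\,\big\rceil$ and $\gamma=\gamma^*$,
\[
\frac1K\sum_{k=0}^{K-1}\E\dn{\nabla f(x^k)}\le(1+o(1))\,\frac{2^{5/4}(1+\delta^2)^{1/4}}{1-\delta}\left(\frac{L\Delta\rho^2\sigma^2}{N}\right)^{1/4}.
\]
For the spectral norm on $\R^{r\times r}$, $r\ge5$, the same expression with $r-4$ in place of $\rho^2$ is a lower bound on $\inf_{\gamma,B}\cW$.
\end{corollary}

The step per sample is $\gamma^*/B^*\propto(1+\delta^2)^{-1/4}$, and the weight of each sample is $1/B^*\propto(1+\delta^2)^{1/2}$. These are the exponents that \citet{shulgin} derive for $\gamma$ and $\alpha$, with $\delta^2$ in place of $\delta$. For comparison, their bound for the momentum method has leading constant $2^{9/4}(1+\delta)^{1/4}/(1-\delta)$. We do not determine the exact constant when noise and momentum are both present.

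\subsection{Extensions and generalizations}

\paragraph{Beyond constant step sizes.}
A \emph{step size rule} is a deterministic map from the history $(x^j,f(x^j),\nabla f(x^j),\hat d^j)_{j\le k}$ to $\gamma_k>0$. It may depend on $L,\Delta,\delta,K$, and it sees the current inexact direction before choosing.

\begin{theorem}\label{thm:rules}
Let gradients be exact and $\alpha=1$. Fix $\delta$ and $c\in(0,1)$.
\begin{enumerate}
\item[(a)] For all large $K$, every step size rule on $(\R^{2K},\|\cdot\|_1)$ has an instance with $\dn{\nabla f(x^k)}=c\,\cE^*$ for all $k<K$.
\item[(b)] In any normed space, let $\hat d$ be an output that Assumption~\ref{as:lmo} permits for an input $g$ with $\dn g=1$, and put $\chi=\|\hat d\|/|\inp g{\hat d}|$. For all large $K$, every step size rule has an instance with $\dn{\nabla f(x^k)}=c\chi\sqrt{L\Delta/K}$ for all $k<K$.
\end{enumerate}
\end{theorem}

By (a), $\cE^*$ is asymptotically the best guarantee that a step size rule can offer for arbitrary norms. In the spectral norm, take $g=-\diag(1-\mu,\mu)$ and $\hat d=\diag(1-\delta,1+\delta)$ in (b), padded with zeros, and let $\mu\downarrow0$. Then $\chi\to\kappa$. So adaptive steps can lower the constant $\kappa^2+1$ in the iteration complexity to $\kappa^2$ at best.

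\paragraph{Uniformly convex norms.}
In the spectral norm an inexact direction can be long and barely downhill at the same time. Uniform convexity forbids this, which changes the order of the dependence on $\delta$.

\begin{theorem}\label{thm:schatten}
Let $\|\cdot\|$ be an $\ell_p$ or Schatten-$p$ norm with $2\le p<\infty$, and let Assumption~\ref{as:noise} hold. Run \eqref{eq:alg} with any $\alpha\in(0,1]$, $m^0=g^0$ and $\gamma=\bar\gamma(1-\delta)^{-1/p}$. Then
\[
\E\min_{k<K}\dn{\nabla f(x^k)}\le\frac1{(1-\delta)^{1-1/p}}\left[\frac\Delta{K\bar\gamma}+\frac{18L\bar\gamma}\alpha+6\rho\sigma\sqrt\alpha\right]+\frac{10\rho\sigma}{(1-\delta)\alpha K}.
\]
Conversely, $\cW(\gamma,K)\ge\min\big\{\frac{\Delta}{2(1-\delta)K\gamma},\sqrt{L\Delta}\big\}$ for all $\gamma$ and $\alpha$.
\end{theorem}

For $\sigma>0$, put $\varepsilon_0=(L\Delta\rho^2\sigma^2/K)^{1/4}$ and $\gamma_0=\Delta/(K\varepsilon_0)$, the usual rate and step size for an exact oracle. As $K\to\infty$, the choice $\bar\gamma=\gamma_0$, $\alpha=(\varepsilon_0/\rho\sigma)^2$ achieves $(25+o(1))\varepsilon_0(1-\delta)^{-1+1/p}$. Any tuning with $\gamma=O(\gamma_0)$ has worst case $\Omega(\varepsilon_0/(1-\delta))$. For the best iterate, shrinking the step is therefore suboptimal by a factor that diverges as $\delta\to1$. When $\sigma=0$ and $\alpha=1$, no step size rule improves the exponent $1-1/p$ (Appendix~\ref{app:schatten}).

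\section{Polynomial Orthogonalizers}

Assumption~\ref{as:lmo} admits oracles that nobody would implement, so we check that the worst case survives for those used in practice. On an input with compact SVD $m=U\Sigma V^\top$, they return
\begin{equation}\label{eq:phi}
\hat d=-U\phi(\Sigma/\|m\|_F)V^\top
\end{equation}
for a fixed scalar function $\phi$ applied to the diagonal.

\begin{theorem}\label{thm:poly}
Fix $\delta\in[0,1)$ and $t>0$. There is $C=C(\delta,t)$ with the following property. Let $\phi:[0,1]\to[-2,2]$ satisfy $\phi(s_-)=1-\delta$ and $\phi(s_+)=1+\delta$ for some $s_\pm>0$. Put $s=\max\{s_-,s_+\}$ and suppose $C(s+K^{-1/2})<1$. Then there are $r\le2+1/(2s_-s_+)$ and $f$ on $\R^{r\times r}$, satisfying Assumption~\ref{as:smooth} in the spectral norm, on which the method with \eqref{eq:phi}, exact gradients, $\alpha=1$ and $\gamma=t\gamma^*$ has
\[
\dn{\nabla f(x^k)}\ge\big(1-C(s+K^{-1/2})\big)\,\cE_0(\gamma,K)\qquad\text{for all }k\le K.
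\]
During the run, $\phi$ is evaluated only on $\{s_-,s_+\}\cup[1/2,1]$.
\end{theorem}

\textbf{\PE{} attains the worst case.}
Consider $n$ quintic \PE{} iterations in exact arithmetic, designed for an interval $[\ell,1]$ on which their final error is $\delta\in(0,1)$. Appendix~\ref{app:pe} shows that one can take $\ell=s_-\le s_+\le(1-\delta/25)^n$. For large $n$, the run of Theorem~\ref{thm:poly} stays inside the design interval, so Theorem~\ref{thm:upper} applies to it as well. As $n,K\to\infty$ at fixed $\delta$, the two bounds meet. In this limit no oracle with error $\delta$ is worse than \PE{}.

\textbf{Asymmetric error bands.}
Suppose the output singular values lie in $[l,u]$ with $l>0$. Dividing the oracle by $(l+u)/2$ gives Assumption~\ref{as:lmo} with $\delta=(u-l)/(u+l)$. In the original scale, the optimal rate and step size become
\[
\sqrt{\Big(1+\frac{u^2}{l^2}\Big)\frac{L\Delta}K}\qquad\text{and}\qquad\sqrt{\frac2{l^2+u^2}}\sqrt{\frac{2\Delta}{KL}} .
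\]
So the step should be divided by the root mean square of the two ends of the band. For a band $[l,1]$, such as that of the classical \NS{} iteration, lower precision calls for a larger step.

\section{Conclusion}

With exact gradients and a constant step size, an additive LMO error $\delta$ multiplies the worst-case gradient norm of \Muon{} by $\sqrt{1+\delta^2}/(1-\delta)$. The corresponding correction to the step size is of second order, and in Schatten-$p$ norms the correction has the opposite sign. These are worst-case statements, and they do not contradict the shift in learning rate that \citet{shulgin} measured. They suggest that it has a cause other than the symmetric error bound. Two questions remain open in the spectral norm: the exact constant with both noise and momentum, and whether variable steps can beat $\kappa^2+1$.

\appendix

\section{Proofs}

\subsection{Upper bounds in Theorems~\ref{thm:upper} and~\ref{thm:noise}}

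\begin{proof}
We treat both theorems at once, with step sizes $\gamma_k$ and $\sigma\ge0$. Since $\alpha=1$,
\[
\inp{\nabla f(x^k)}{d^k}=-\dn{g^k}-\inp{\xi^k}{d^k}\le-\dn{g^k}+\dn{\xi^k}.
\]
Put $G_k=\E\dn{\nabla f(x^k)}$. By Jensen's inequality, the expectation of the right side is at most $-G_k+\rho\sigma$.

Apply Lemma~\ref{lem:descent} for $k\le K-2$. For $k=K-1$ use only
\[
\inf f\le f(x^k+\gamma_kd^k)\le f(x^k)+\gamma_k\inp{\nabla f(x^k)}{d^k}+\tfrac12L\gamma_k^2 .
\]
Summing, with $\gamma_{-1}=0$, gives
\[
\sum_{k<K}(\gamma_k-\delta\gamma_{k-1})G_k\le\Delta+\frac L2(1+\delta^2)\sum_{k<K}\gamma_k^2+\rho\sigma\sum_{k<K}\gamma_k .
\]
For constant steps each weight on the left is at least $(1-\delta)\gamma$, which gives the bounds on the average. If $\gamma_k\ge\delta\gamma_{k-1}$, the weights are nonnegative and sum to at least $(1-\delta)\sum_k\gamma_k$, which gives the bound on the minimum.
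\end{proof}

\subsection{The hard function}

We first build a function of two variables and then place it in matrix space. Put $\theta=(1-\delta)/(1+\delta)$.

\begin{lemma}[Planar Construction]\label{lem:planar}
There is $h:\R^2\to\R$ with $\|\nabla h(z)-\nabla h(z')\|_1\le\|z-z'\|_\infty$ for all $z,z'$ such that, at the points $z^k=(k,-(-1)^k/2)$, $k\ge0$,
\[
\nabla h(z^k)=\Big(-\frac{1-\theta^2}4,\ -(-1)^k\frac\theta2\Big),\qquad h(z^k)-\inf h\le\frac38 .
\]
\end{lemma}

\begin{proof}
Let $P(0)=0$, and let $P'$ be the $1$-periodic function that interpolates linearly between
\[
P'(0)=-\frac{1-\theta^2}4,\qquad P'\Big(\frac{1+\theta}2\Big)=\frac{1-\theta^2}4,\qquad P'(1)=-\frac{1-\theta^2}4 .
\]
For $\theta=1$ this means $P=0$. The slopes of $P'$ are $1-\theta$ and $-1-\theta$. Its mean is zero, so $P$ is periodic. As $|P'|\le1/4$ and $P$ vanishes at the integers, $|P|\le1/8$. Define
\[
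h(z)=\frac\theta2z_2^2+P(u_1)+P(u_2),\qquad u_1=\frac{z_1+z_2}2+\frac14,\quad u_2=\frac{z_1-z_2}2-\frac14 .
\]

\textbf{Smoothness.} The gradient of $h$ is continuous and piecewise affine. Since $z_2=u_1-u_2-\frac12$, the Hessian in the coordinates $u$ is, on each piece,
\[
\begin{pmatrix}\theta+P''(u_1)&-\theta\\-\theta&\theta+P''(u_2)\end{pmatrix},
\]
and both diagonal entries belong to $\{1,-1\}$. All entries have absolute value at most one, so this bilinear form has norm at most one with respect to the $\ell_1$ norm in $u$. The change of variables satisfies $\|u-u'\|_1=\|z-z'\|_\infty$. Integrating along segments proves the Lipschitz bound.

\textbf{Values.} At $z^k$ we have $u_1=\lceil k/2\rceil$ and $u_2=\lfloor k/2\rfloor$. The formulas
\[
\partial_{z_1}h=\tfrac12(P'(u_1)+P'(u_2)),\qquad\partial_{z_2}h=\theta z_2+\tfrac12(P'(u_1)-P'(u_2))
\]
give the stated gradient. Finally, $h(z^k)=\theta/8$ and $h\ge-1/4$.
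\end{proof}

Now fix $\tau\ge0$, write $\cE=\cE_\tau(\gamma,K)$, and suppose $\eta=\cE/\sqrt{L\Delta}<1/2$. Set
\begin{equation}\label{eq:params}
\lambda=1-2\eta,\qquad a=\gamma(1+\delta),\qquad v=\tfrac12\lambda L\gamma(1-\delta),\qquad w=\lambda\cE-v .
\end{equation}
From \eqref{eq:E} and $1+\delta^2-(1-\delta)^2=2\delta$ we obtain
\begin{equation}\label{eq:w}
\gamma(1-\delta)w=\lambda\Big(\frac\Delta K+L\gamma^2\delta+\gamma\tau\Big).
\end{equation}
In particular, $w>\lambda\tau$.

\begin{lemma}[Matrix Construction]\label{lem:lift}
Let $T,Z,S$ satisfy $\dn T=\dn Z=1$ and $\dn S\le\cE$. There is $f$ satisfying Assumption~\ref{as:smooth} with $x^0=0$ and having the following property. Let $k\le K$, and suppose that for all $j<k$ the steps $x^{j+1}=x^j+\gamma\hat d^j$ obey
\begin{equation}\label{eq:steps}
\inp T{\hat d^j}=1+\delta,\qquad\inp Z{\hat d^j}=(-1)^j(1+\delta),\qquad-\inp S{\hat d^j}\le(1-\delta)w-\lambda\tau+\frac{\eta\Delta}{2K\gamma}.
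\end{equation}
Then $\nabla f(x^k)=S-(-1)^kvZ$.
\end{lemma}

\begin{proof}
Put $b=\lambda La(1-\theta^2)/4$ and $R=(1-\frac32\eta)\Delta$. Note that $ab=\lambda L\gamma^2\delta$. Define
\[
f(x)=\lambda La^2\,h\Big(\frac{\inp Tx}a,\frac{\inp Zx}a-\frac12\Big)+\Psi\big(\inp{S+bT}x\big),\qquad
\Psi(y)=y+\frac{4}{9\eta\Delta}\min\{y+R,0\}^2 .
\]

\textbf{1. Smoothness.} By \eqref{eq:E}, $La\le2\cE(1-\delta^2)/(1+\delta^2)\le2\cE$. Hence $b\le\cE/2$ and $\dn{S+bT}\le3\cE/2$. The first term of $f$ is $\lambda L$-smooth by Lemma~\ref{lem:planar}. The second has smoothness constant at most $\frac8{9\eta\Delta}\cdot\frac94\cE^2=2\eta L$. The two constants sum to $L$.

\textbf{2. Initial gap.} We have $\Psi(0)=0$ and $\min\Psi=-R-\frac9{16}\eta\Delta$. Also $\frac38La^2\le\frac32\eta^2\Delta\le\frac34\eta\Delta$. Therefore
\[
f(0)-\inf f\le R+\tfrac9{16}\eta\Delta+\tfrac34\eta\Delta\le\Delta .
\]

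\textbf{3. Gradients.} By \eqref{eq:steps}, the argument of $h$ at $x^k$ is $z^k$. By \eqref{eq:w} and \eqref{eq:steps}, each step lowers $\inp{S+bT}x$ by at most
\[
\frac{\lambda\Delta}K+\lambda L\gamma^2\delta+\frac{\eta\Delta}{2K}-ab=\frac RK .
\]
So the argument of $\Psi$ at $x^k$ is at least $-R$, where $\Psi'=1$. Since $\lambda La\theta/2=v$, Lemma~\ref{lem:planar} gives $\nabla f(x^k)=-bT-(-1)^kvZ+(S+bT)$.
\end{proof}

\subsection{Lower bounds in Theorems~\ref{thm:lower} and~\ref{thm:noise}}

\begin{proof}
\textbf{1. The instance.} Let $n=0$ if $\tau=0$, and $n=\lfloor(r-3)/2\rfloor$ otherwise. Choose $\mu\in(0,w-\lambda\tau)$ with $2\delta\mu\le\eta\Delta/(2K\gamma)$. Apply Lemma~\ref{lem:lift} with the matrix units $T=E_{11}$, $Z=E_{22}$ and
\[
S=-\diag\Big(\mu,\ 0,\ \frac{w-\mu-\lambda\tau}{r-2-2n}I_{r-2-2n},\ \frac{\lambda\tau}{2n}I_{2n}\Big),
\]
where the last block is absent if $n=0$. Then $\dn S=w\le\cE$. The oracle takes an exact solution $d$ and returns
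\[
\hat d=d+\delta\diag(d_{11},d_{22},-1,\dots,-1),
\]
which satisfies Assumption~\ref{as:lmo} on every input. If $\tau=0$ there is no noise. Otherwise let $\xi^k=\pm\frac\tau{2n}\diag(0_{r-2n},I_n,-I_n)$ with independent uniform signs. Then $\|\xi^k\|_F=\tau/\sqrt{2n}\le\sigma$, because $2n\ge r-4$.

\textbf{2. The trajectory.} We show by induction that $\nabla f(x^k)=S-(-1)^kvZ$ for $k\le K$. Lemma~\ref{lem:lift} gives this for $k=0$. If it holds at $k$, then $g^k$ is diagonal and invertible. Since $\lambda<1$, the noise determines its signs on the last block. Thus $d^k$ has diagonal $(1,(-1)^k,1,\dots,1)$ outside that block, and $n$ entries of each sign inside it. The two equalities in \eqref{eq:steps} follow, and
\[
-\inp S{\hat d^k}=(1+\delta)\mu+(1-\delta)(w-\mu-\lambda\tau)-\delta\lambda\tau=(1-\delta)w-\lambda\tau+2\delta\mu .
\]
So \eqref{eq:steps} holds at $k$, and Lemma~\ref{lem:lift} gives the claim at $k+1$. Each of these gradients is invertible and has nuclear norm $w+v=\lambda\cE$.

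\textbf{3. Momentum.} If there is no noise and $m^0=0$, the same gradients give
\[
m^{k+1}=\big(1-(1-\alpha)^{k+1}\big)S-(-1)^k\,\alpha\,\frac{1-(\alpha-1)^{k+1}}{2-\alpha}\,vZ .
\]
This has the same sign pattern as $\nabla f(x^k)$, so the induction is unchanged.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:det} and~\ref{cor:noise}}

We must also exclude step sizes so extreme that $\eta$ is not small.

\begin{lemma}\label{lem:all}
Consider the spaces, momentum parameters and values of $\tau$ allowed in Theorem~\ref{thm:lower} (where $\tau=0$) or in the lower bound of Theorem~\ref{thm:noise}. Let $\varepsilon>0$ satisfy $\eta_0:=10\varepsilon/((1-\delta)\sqrt{L\Delta})<1/2$. Then $\cW(\gamma,K)\ge(1-2\eta_0)\min\{\varepsilon,\cE_\tau(\gamma,K)\}$ for all $\gamma$ and $K$.
\end{lemma}

\begin{proof}
In the first two cases we use exact gradients, an exact oracle and $f(x)=\psi(\operatorname{tr}(x)/r)$, where $\psi$ is $L$-smooth and $\psi'(k\gamma)=-\varepsilon$ for $k\le K$. Then $x^k=k\gamma I$ and $\dn{\nabla f(x^k)}=\varepsilon$. Note that $\varepsilon^2\le L\Delta/400$.

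If $\Delta/(K\gamma)\ge2\varepsilon$, take $\psi(y)=-\varepsilon y+\frac L2\max\{y-K\gamma,0\}^2$. Its initial gap is $\varepsilon K\gamma+\varepsilon^2/(2L)\le\Delta$.

If $L\gamma\ge2\pi\varepsilon$, take $\psi(y)=-(\varepsilon/\omega)\sin\omega y$, where $\omega$ is the largest multiple of $2\pi/\gamma$ not exceeding $L/\varepsilon$. Then $\omega\ge L/(2\varepsilon)$, and the gap is at most $2\varepsilon^2/L\le\Delta$.

Otherwise put $\tau'=\min\{\tau,\varepsilon\}$. Then $\min\{\varepsilon,\cE_\tau\}\le\cE_{\tau'}\le(3+2\pi)\varepsilon/(1-\delta)\le\eta_0\sqrt{L\Delta}$, and we apply the lower bound just proved with $\tau'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
We have $\cE_0(t\gamma^*,K)=\frac12(t+t^{-1})\cE^*$. For any fixed $M>1$, Lemma~\ref{lem:all} with $\varepsilon=M\cE^*$ and Theorem~\ref{thm:upper} give, uniformly in $t>0$,
\[
(1-O(K^{-1/2}))\min\Big\{M,\frac{t+t^{-1}}2\Big\}\le\frac{\cW(t\gamma^*,K)}{\cE^*}\le\frac{t+t^{-1}}2 .
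\]
The left inequality holds for every $\alpha$ with $m^0=0$, and the right one for $\alpha=1$. All claims follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Let $\tilde L=(1+\delta^2)L$ and $\tau=\rho\sigma/\sqrt B$. Using $K\le N/B$ and the AM--GM inequality twice,
\[
(1-\delta)\cE_\tau\ge\sqrt{\frac{2\tilde L\Delta B}N}+\frac{\rho\sigma}{\sqrt B}\ge2^{5/4}\Big(\frac{\tilde L\Delta\rho^2\sigma^2}N\Big)^{1/4}.
\]
At $(\gamma^*,B^*)$ both steps are equalities up to rounding. Rounding is negligible because $B^*$ and $N/B^*$ tend to infinity, so Theorem~\ref{thm:noise} gives the upper bound. For the lower bound, use the same display with $\sqrt{r-4}$ in place of $\rho$, and apply Lemma~\ref{lem:all} with $(1-\delta)\varepsilon$ equal to its right side.
\end{proof}

\section{Extensions}

\subsection{Proof of Theorem~\ref{thm:rules} (step size rules)}

\begin{proof}
Let $\varepsilon$ be the claimed gradient norm, so $\varepsilon^2=O(L\Delta/K)$. Choose $\zeta>0$ with $c^2<1-2\zeta$, and put $L'=(1-2\zeta)L$ and $R=c^2\Delta/(1-2\zeta)<\Delta$.

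\textbf{1. Reduction.} It suffices to find an oracle and a $(1-\zeta)L$-smooth $F$ with $F(0)=0$ such that
\begin{itemize}
\item $\dn{\nabla F}\le C_0\varepsilon$ everywhere, with $C_0$ independent of $K$ and of the rule;
\item along the run on $F$, the gradient norm is $\varepsilon$ and each step lowers $F$ by at most $R/K$.
\end{itemize}
Indeed, let $\Phi(0)=0$, and let $\Phi'$ equal $1$ on $[-R,\infty)$, vanish on $(-\infty,-\Delta]$, and be affine in between. Then $f=\Phi\circ F\ge-\Delta$ has the same values and gradients as $F$ along the run. Its smoothness constant is at most $(1-\zeta)L+C_0^2\varepsilon^2/(\Delta-R)$, which is at most $L$ for large $K$.

\textbf{2. Part (a).} Let $Q(y,z)=\frac12y^2+\delta yz-\frac12z^2$. Then $Q(1,\delta)=\frac12(1+\delta^2)$ and $\nabla Q(1,\delta)=(1+\delta^2,0)$. Take a smooth $\varphi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\tilde Q(u)=\varphi(\beta\log\|u\|_2)Q(u)$ and $\tilde Q(0)=0$. The first two derivatives of the cutoff are $O(\beta/\|u\|_2)$ and $O(\beta/\|u\|_2^2)$. So for small $\beta>0$, the function $\tilde Q$ is smooth and compactly supported, equals $Q$ for $\|u\|_2\le2$, and has second partial derivatives bounded by $1+\zeta$.

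Write $x=(y_k,z_k)_{k<K}$ and define
\[
F(x)=\sum_{k<K}\Big[\varepsilon(z_k-y_k)+L_k\gamma_k^2\,\tilde Q\Big(\frac{y_k}{\gamma_k},\frac{z_k}{\gamma_k}\Big)\Big],\qquad
L_k=\min\Big\{L',\frac{2(1-\delta)\varepsilon}{(1+\delta^2)\gamma_k}\Big\}.
\]
The entries of its Hessian are at most $(1+\zeta)L'\le(1-\zeta)L$ in absolute value, which gives smoothness in $\ell_1$. Since $L_k\gamma_k\le2\varepsilon$, the gradient is bounded as required.

Suppose that before step $k$ each block $j<k$ is at $\gamma_j(1,\delta)$ and all other blocks are at the origin. A block $j<k$ has gradient $(-\varepsilon+L_j\gamma_j(1+\delta^2),\varepsilon)\in[-\varepsilon,\varepsilon]^2$. A block $j\ge k$ has value $0$ and gradient $(-\varepsilon,\varepsilon)$, whatever $\gamma_j$ is. Hence the gradient norm is $\varepsilon$, the coordinate vector of $y_k$ is an exact LMO solution, and the oracle may return $(1,\delta)$ in block $k$. The history does not depend on $\gamma_k,\gamma_{k+1},\dots$, so we may define $\gamma_k$ recursively as the output of the rule. Step $k$ lowers $F$ by
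\[
(1-\delta)\varepsilon\gamma_k-\tfrac12L_k\gamma_k^2(1+\delta^2)\le\frac{(1-\delta)^2\varepsilon^2}{2L'(1+\delta^2)}=\frac RK .
\]
Here the left side is zero if $L_k<L'$, and otherwise we maximized over $\gamma_k$.

\textbf{3. Part (b).} Choose $u$ with $\dn u=1$ and $\inp u{\hat d}=\|\hat d\|$. Put $a_k=\gamma_k\|\hat d\|$, $t_k=\sum_{j<k}a_j$ and $L_k=\min\{L',4\varepsilon/(\chi a_k)\}$. Let $H(0)=0$, let
\[
H'(t)=L_k\min\{t-t_k,\,t_{k+1}-t\}\quad\text{on }[t_k,t_{k+1}],
\]
and let $H'=0$ outside $[0,t_K]$. Then $F(x)=\varepsilon\inp gx+H(\inp ux)$ is $L'$-smooth. As $\chi\ge1$, its gradient has norm at most $3\varepsilon$.

At $x^k=\sum_{j<k}\gamma_j\hat d$ the gradient is $\varepsilon g$, so the oracle may return $\hat d$ again. The value $F(x^k)$ depends only on earlier steps, so the $\gamma_k$ are again defined recursively. Step $k$ lowers $F$ by $\varepsilon a_k/\chi-L_ka_k^2/4\le\varepsilon^2/(\chi^2L')=R/K$.
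\end{proof}

\subsection{Proof of Theorem~\ref{thm:schatten} (uniformly convex norms)}
\label{app:schatten}

For $p\ge2$, the $\ell_p$ and Schatten-$p$ norms satisfy \citep{clarkson,mccarthy}
\begin{equation}\label{eq:clarkson}
\|x+y\|^p+\|x-y\|^p\le2^{p-1}(\|x\|^p+\|y\|^p).
\end{equation}

\begin{proof}
Write $\beta=1-\delta$.

\textbf{1. Poorly aligned directions are short.} Define $c_k$ by $\inp{m^{k+1}}{\hat d^k}=-c_k\dn{m^{k+1}}$, with $c_k=1$ if $m^{k+1}=0$. Then $\beta\le c_k\le2$. If $m^{k+1}\ne0$, pairing with $m^{k+1}$ shows that $\|2d^k-\hat d^k\|\ge2-c_k$. So \eqref{eq:clarkson} with $x=d^k$ and $y=\hat d^k-d^k$ gives
\[
\|\hat d^k\|^p\le2^p-(2-c_k)^p\le2^{p-1}p\,c_k\le3^pc_k .
\]
Thus $s_k:=3c_k^{1/p}\le5$ bounds both $\|\hat d^k\|$ and $c_k$. This is also true when $m^{k+1}=0$.

\textbf{2. Descent.} Let $G=\min_{k<K}\dn{\nabla f(x^k)}$ and $e_k=\dn{m^{k+1}-\nabla f(x^k)}$. Since $\dn{m^{k+1}}\ge G-e_k$, smoothness gives
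\[
f(x^{k+1})\le f(x^k)-\gamma c_kG+2\gamma s_ke_k+\tfrac12L\gamma^2s_k^2 .
\]

\textbf{3. Momentum error.} Unrolling \eqref{eq:alg} as in \citet{cutkosky},
\[
e_k\le(1-\alpha)^k\dn{\xi^0}+n_k+L\gamma\sum_{j<k}(1-\alpha)^{k-j}s_j,\qquad n_k:=\Big\|\alpha\sum_{j=1}^k(1-\alpha)^{k-j}\xi^j\Big\|_\star .
\]
The $\xi^j$ are martingale differences, so $\E n_k^2\le\rho^2\sigma^2\alpha$. From $s_js_k\le(s_j^2+s_k^2)/2$ we get $\sum_k\sum_{j<k}(1-\alpha)^{k-j}s_js_k\le\frac{1-\alpha}\alpha\sum_ks_k^2$.

\textbf{4. Summation.} With $A=\sum_{k<K}c_k$, these bounds and the Cauchy--Schwarz inequality yield
\[
GA\le\frac\Delta\gamma+\frac{2L\gamma}\alpha\sum_ks_k^2+2\Big(\sum_kn_k^2\sum_ks_k^2\Big)^{1/2}+\frac{10\dn{\xi^0}}\alpha .
\]
As $c_k\ge\beta$ and $p\ge2$, we have $A\ge K\beta$ and $\sum_ks_k^2\le9\beta^{2/p-1}A$. Dividing by $A$,
\[
G\le\frac\Delta{K\gamma\beta}+\frac{18L\gamma}\alpha\beta^{2/p-1}+6\beta^{1/p-1}\Big(\frac1K\sum_kn_k^2\Big)^{1/2}+\frac{10\dn{\xi^0}}{\beta\alpha K}.
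\]
Take expectations and substitute $\gamma=\bar\gamma\beta^{-1/p}$.

\textbf{5. The converse.} Let $\varepsilon=\min\{\Delta/(2\beta K\gamma),\sqrt{L\Delta}\}$, and let $y$ be the first entry of $x$. Use exact gradients, the oracle $\hat d=\beta d$, and $f(x)=-\varepsilon y+\frac L2\max\{y-\beta K\gamma,0\}^2$. The initial gap is at most $\Delta$, and the gradient norm equals $\varepsilon$ for $K$ steps.
\end{proof}

\paragraph{Sharpness of the exponent.}
Suppose there are at least two coordinates (diagonal entries, for matrices) and $\beta\le1/4$. For $g=(-1,0)$, the direction $\hat d=(2\beta,\beta^{1/p}/2)$ satisfies Assumption~\ref{as:lmo}, since
\[
(1-\beta)^p-(1-2\beta)^p\ge p\beta(1-2\beta)^{p-1}\ge2^{-p}\beta .
\]
It has $\chi\ge\beta^{1/p-1}/4$. Theorem~\ref{thm:rules}(b) therefore matches the tuned bound $\beta^{1/p-1}\sqrt{72L\Delta/K}$ for $\sigma=0$, $\alpha=1$ up to an absolute constant.

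\section{Details for Polynomial Orthogonalizers}

\subsection{Proof of Theorem~\ref{thm:poly}}

\begin{proof}
We repeat the entries of the $3\times3$ example until their normalized singular values equal $s_-$ or $s_+$. Use \eqref{eq:params} with $\tau=0$. Constants below depend only on $\delta$ and $t$, and by taking $C$ large we may assume that $s$ and $K^{-1/2}$ are small. Then $\eta=O(K^{-1/2})$, and $v/\cE$ and $w/\cE$ are bounded below by a positive constant. Put
\[
n_+=\Big\lceil\frac v{4ss_+\cE}\Big\rceil,\qquad\omega=\frac v{n_+s_+},\qquad n_-=\Big\lfloor\frac{w-4\omega/(1-\delta)}{\omega s_-}\Big\rfloor .
\]
For small $s$ we have $2s\cE\le\omega\le4s\cE$ and $n_-\ge0$. Moreover,
\[
n_+s_++n_-s_-\le\frac{v+w}\omega\le\frac1{2s}.
\]
Hence $r:=2+n_++n_-$ obeys the stated bound, and $(1+n_+)s_+^2+n_-s_-^2\le s^2+\frac12\le\frac34$. Choose $s_0\in[\frac12,1]$ with $(1+n_+)s_+^2+n_-s_-^2+s_0^2=1$. Apply Lemma~\ref{lem:lift} with
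\[
T=E_{11},\qquad Z=\frac1{n_+}\diag(0,I_{n_+},0_{n_-},0),\qquad S=-\omega\diag(s_+,0_{n_+},s_-I_{n_-},s_0).
\]
By the choice of $n_-$, we have $w-5\omega/(1-\delta)\le\dn S\le w$.

The matrix $S-(-1)^kvZ$ has Frobenius norm $\omega$. On this input, \eqref{eq:phi} returns
\[
\hat d^k=\diag\big(1+\delta,\ (-1)^k(1+\delta)I_{n_+},\ (1-\delta)I_{n_-},\ \phi(s_0)\big).
\]
We have $-\inp S{\hat d^k}\le4\omega+(1-\delta)\omega n_-s_-\le(1-\delta)w$, so \eqref{eq:steps} holds. By induction, $\nabla f(x^k)=S-(-1)^kvZ$ for all $k\le K$. Its nuclear norm is
\[
v+\dn S\ge\Big(1-2\eta-\frac{20s}{1-\delta}\Big)\cE .\qedhere
\]
\end{proof}

\subsection{The extreme points of \PE{}}
\label{app:pe}

Without its finite-precision safeguards, \PE{} \citep{amsel} is $\phi=q_n\circ\dots\circ q_1$. Here $q_j$ is the odd polynomial of degree at most five that is uniformly closest to $1$ on $[l_j,u_j]$. The intervals are $[l_1,u_1]=[\ell,1]$ and $[l_{j+1},u_{j+1}]=q_j([l_j,u_j])=[1-\delta_j,1+\delta_j]$. Comparison with linear polynomials shows that $1>\delta_1\ge\dots\ge\delta_n=\delta$.

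By Chebyshev's alternation theorem, $q_j-1$ has four alternating extrema on $[l_j,u_j]$. As $q_j'$ has at most two positive zeros, these extrema are $l_j<y_j<y_j'<u_j$, and $q_j'(x)$ is a multiple of $(x^2-y_j^2)(x^2-(y_j')^2)$. The multiple is positive because $q_j(l_j)>0$. So $q_j$ is increasing and concave on $[0,y_j]$, with
\[
q_j(l_j)=q_j(y_j')=l_{j+1},\qquad q_j(y_j)=u_{j+1}.
\]
We have $|q_j|\le2$ on $[-u_j,u_j]$, so Markov's inequality for polynomials gives $|q_j'|\le50/u_j$ there. Between $y_j$ and $y_j'$ the polynomial drops by $2\delta_j\ge2\delta$. Hence $y_j\le(1-\delta/25)u_j$.

By concavity, each $z\in[l_{j+1},u_{j+1}]$ has a preimage $x\in[l_j,y_j]$ with $x\le y_jz/u_{j+1}$, and so $x/u_j\le(1-\delta/25)\,z/u_{j+1}$. Pulling $u_{n+1}=1+\delta$ back through all $n$ stages gives a point $s_+\in[\ell,(1-\delta/25)^n]$ with $\phi(s_+)=1+\delta$. Finally, $\phi(\ell)=l_{n+1}=1-\delta$, so we may take $s_-=\ell$.

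\end{document}
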